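# Accuracy Limits for MAP Estimates of Monotonic Trends with Jumps and Inflection Points

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies how accurately a maximum a posteriori (MAP) estimate based on a monotonic random walk can recover a piecewise linear trend. The trend has $N$ samples and at most $s\ge2$ upward jumps and slope increases. These have arbitrary sizes and are at least $\Delta\ge3$ samples apart, with $N\ge16s\Delta$. For white Gaussian noise of variance $\sigma^2$, the worst-case expected sum of squared errors is at least of order $\sigma^2\sqrt{sN/\Delta}$. This holds for every data-independent, irreversible, time-invariant linear model with up to $N/4$ states, a nondegenerate Gaussian initial state, and nonnegative log-concave process noise independent over time. Gorinevsky's second-order exponential model, suitably tuned, attains the bound up to an additive term of order $\sigma^2s\log(N/s)$. For bounded noise, the maximum-norm gain of that estimate, with a free initial state and model parameter $\alpha>1$, has exact order $N^{1/3}$.**

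## I. INTRODUCTION

This paper is about the accuracy of trending when the trended quantity, such as accumulated damage, cannot decrease. Gorinevsky [1] modeled such a trend by a level and a slope, each driven by one-sided exponential noise. The MAP estimate solves a Quadratic Programming (QP) problem. It consists of straight segments separated by jumps and inflection points, both of which we call *events*.

Theorem 1 of [1] recovers separated events exactly from noise-free data. Theorem 2 of [1] states an error $O(\gamma,\rho)$ for a small noise intensity $\gamma$ and a small penalty $\rho$, with an unspecified constant. The paper also points to other noise distributions and to models of higher order. We ask how much these changes can gain, and how large the constant is.

One might expect a very small error. For a trend with $s$ jumps only, isotonic regression has squared error $O(\sigma^2s\log(N/s))$. Convex regression achieves the same for $s$ inflection points only. Neither result needs separated events [2]. When both kinds of events are present, a nonconvex least squares fit still attains this rate [12, Theorem 2.1].

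The closest lower bound is due to Fan and Guan [5, Theorem 4.2]. They show that total variation denoising has worst-case error at least of order $\sigma^2\sqrt{sN/\Delta}/\log^5N$. That result concerns a one-parameter family of estimates and trends that can jump in both directions. Zhang, Wainwright, and Jordan [13] obtain a slow rate for coordinate-separable penalties by constructing a special regression matrix. Here all events have the same sign, and both the dynamical model and the penalties can be chosen to suit the problem.

Maximum-norm stability has been studied for splines. The orthogonal projector onto splines of a given order is bounded independently of the knots, by Ciesielski [3] for linear splines and Shadrin [11] in general. This fails on multivariate triangulations [9]. Uniform Lipschitz bounds for spline estimates with one nonnegative derivative are given in [7], under conditions on the knots and design. These results do not cover the model of [1], where the level can jump while the slope stays fixed.

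The paper makes two contributions. First, it proves the lower bound $\sigma^2\sqrt{sN/\Delta}$ for the whole class of irreversible log-concave models defined in Section II. The model of [1] is optimal in this class up to a constant factor whenever $\Delta\le (N/s)/\log^2(N/s)$. Thus, two nearby events of different kinds raise the best worst-case error from logarithmic order to $\sqrt N$. Second, it finds the sharp cube-root growth of the bounded-noise error constant for the estimate of [1] with a free initial state.

## II. MONOTONIC TRENDING

This section defines the trends and the estimates. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. An unmarked norm is Euclidean.

The unit jump and unit inflection at time $t$ are the sequences

$$J_t(i)=\mathbf 1\{i>t\},\qquad R_t(i)=(i-t-1)_+,\qquad i=1,\dots,N.$$

Let $\mathcal F(s,\Delta)$ consist of all trends

$$f=\sum_{j=1}^{k}c_jG_j,\qquad k\le s,\quad c_j>0,\quad G_j\in\{J_{t_j},R_{t_j}\},$$

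where consecutive times in $0<t_1<\dots<t_k<N$ differ by at least $\Delta$. Throughout, $\Delta\ge3$ is an integer, so the separation condition of [1] holds.

Consider the model $x(t+1)=Ax(t)+u(t)$ with $x(t)\in\mathbb R^K$. Given data $y$, the estimate $\hat f(t)=Cx(t)$ is obtained from

$$\frac12\sum_{t=1}^N\big(y(t)-Cx(t)\big)^2+\frac12\|x(1)-x_0\|_{Q_0}^2+\sum_{t=1}^{N-1}\phi_t(u(t))\to\min. \tag{1}$$

The estimate of [1], which we call the *exponential estimate*, uses

$$A=\begin{bmatrix}1&0\\ \alpha&1\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix},\qquad \alpha>0, \tag{2}$$

and $\phi_t(u)=\rho(u_1+u_2)$ subject to $u\ge0$, where $\rho>0$.

*Definition:* The estimate (1) is *admissible* if the following hold.

1. The matrices $A-\mathrm{Id}$ and $C$ have nonnegative entries, and $K\le N/4$.
2. Each $\phi_t$ is closed, proper, and convex. It is infinite outside the nonnegative orthant and tends to infinity as $\|u\|\to\infty$.
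3. $Q_0$ is positive definite. For model (2), it may be positive semidefinite.

All these ingredients may depend on $N,s,\Delta,\sigma$, but not on $y$.

Condition 1 expresses irreversibility: one kind of deterioration can accelerate another, and none decays. Condition 2 covers every log-concave density on the orthant, including the uniform and truncated Gaussian densities mentioned in [1]. The density may vary with time and have dependent components.

*Optimality conditions*

Put $u(0)=x(1)$ and $\phi_0(u)=\frac12\|u-x_0\|^2_{Q_0}$. Define $(M_tu)(i)=CA^{i-t-1}u$ for $i>t$, and zero otherwise. Then $\hat f=\sum_{t\ge0}M_tu(t)$.

For an admissible estimate, the index (1) is coercive and has a minimizer. With the residual $p=y-\hat f$, optimality is equivalent to $M_t^Tp\in\partial\phi_t(u(t))$ for all $t\ge0$. Subdifferentials are monotone, so the solutions for any two data sets satisfy

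$$\langle p-p',\,M_tu(t)-M_tu'(t)\rangle\ge0,\qquad t\ge0. \tag{3}$$

Summing over $t$ shows that $y\mapsto\hat f$ and $y\mapsto p$ are single-valued and 1-Lipschitz in the Euclidean norm.

With any vector $p$, associate $w(t)=\langle p,J_t\rangle$ and $q(t)=\langle p,R_t\rangle$. Since $R_{t-1}-R_t=J_t$,

$$p(t)=w(t-1)-w(t),\qquad w(t)=q(t-1)-q(t). \tag{4}$$

For the exponential estimate, $M_tu=\alpha u_1R_t+u_2J_t$. The optimality conditions for $t\ge1$ become

$$w(t)\le\rho,\qquad q(t)\le\rho/\alpha, \tag{5}$$

with equality at the jumps and inflection points, respectively. If $Q_0=0$, the condition for $t=0$ is

$$w(0)=q(0)=0. \tag{6}$$

Call $p$ a *certificate* for $f\in\mathcal F(s,\Delta)$ if (5) and (6) hold, with the respective equalities at the events of $f$. If $x_0=0$ or $Q_0=0$, the data $f+p$ then yield exactly $\hat f=f$.

## III. ANALYSIS FOR GAUSSIAN NOISE

In this section $y=f+\sigma e$, where $e$ is a standard Gaussian vector. The worst-case error of an estimate is

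$$\mathcal E=\sup_{f\in\mathcal F(s,\Delta)}\mathbb E\|\hat f-f\|^2.$$

*Lower bound for all admissible models*

We first describe the obstacle informally, taking $\sigma=1$. On a ramp, the estimate can follow the noise by using a staircase of small jumps. An extra charge of $\rho$ per unit of jump height leaves an error of about $N/\rho^2$. The same charge causes a squared bias of about $\rho^2/\Delta$ wherever a jump precedes an inflection point by $\Delta$ samples.

A better prior would give such a pair a discount. An irreversible model cannot do so. Slope introduced together with the jump cannot be taken back, so the two events must come from different inputs.

**Theorem 1:** Let $s\ge2$, $\Delta\ge3$, and $N\ge16s\Delta$. Every admissible estimate satisfies

$$\mathcal E\gtrsim\sigma^2\sqrt{sN/\Delta}.$$

Theorem 1 is proved in Appendix A. The constant does not depend on the model order $K$.

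The proof uses events that are large relative to the noise, which is the regime studied in [1]. The theorem makes no claim for trends of bounded height or for data-driven tuning. Convexity alone is not the obstacle: wavelet soft thresholding has error $O(\sigma^2s\log^2N)$ on these trends, by the oracle inequality of [4].

*The exponential model attains the bound*

**Theorem 2:** Let $s,\Delta,N$ be as in Theorem 1. The exponential estimate with $\alpha\ge1$, $x_0=0$, any $Q_0\succeq0$, and $\rho=\sigma(N\Delta/s)^{1/4}$ satisfies

$$\mathcal E\lesssim\sigma^2\left(\sqrt{sN/\Delta}+s\log(N/s)\right).$$

Theorem 2 is proved in Appendix B. If $\Delta\le(N/s)/\log^2(N/s)$, the two bounds have the same order. In this range, no admissible change of the order, dynamics, or process noise improves the worst-case error by more than a constant factor.

## IV. ANALYSIS FOR BOUNDED NOISE

Now let $y=f+\gamma e$ with $\|e\|_\infty\le1$, as in [1]. Let $U$ stack the optimal inputs $u(1),\dots,u(N-1)$, and let $V$ stack the inputs given by the events of $f$.

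For a set $E$ of jumps $J_t$ and inflections $R_t$, let $P_E$ be the orthogonal projector onto the span of $E\cup\{J_0,R_0\}$. The following lemma is proved in Appendix C.

**Lemma 1:** If $E$ contains at most $s$ jumps and any number of inflections, then $\|P_Ey\|_\infty\lesssim(s+1)^{1/3}\|y\|_\infty$ for all $y$.

The growth in $s$ cannot be removed. Many short segments can determine a common slope, and a long segment then magnifies the error in that slope.

**Theorem 3:** Consider the exponential estimate with $\alpha>1$, $Q_0=0$, and $\rho>0$.

1) Let $f\in\mathcal F(s,\Delta)$, $s\ge1$. If $U$ and $V$ have the same support, then
$$\|U-V\|_\infty\le4\|\hat f-f\|_\infty\lesssim s^{1/3}(\gamma+\rho/\Delta).$$
Without the support assumption, this holds with $N^{1/3}$ in place of $s^{1/3}$.

2) Let $s\ge8$ and $3s^{1/3}\Delta\le N-s\Delta\le4s^{1/3}\Delta$. There are $f\in\mathcal F(s,\Delta)$ and $e$ such that, for all sufficiently small $\rho$ and $0\le\gamma\le\rho/(12\Delta)$, the supports agree and
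$$\|U-V\|_\infty\ge s^{1/3}(\gamma+\rho/\Delta)/27.$$

3) For $N\ge42$, the Lipschitz constant of $y\mapsto\hat f$ in the maximum norm lies between two absolute positive multiples of $N^{1/3}$.

*Proof.* First, we prove the upper bounds. Let $E$ be the set of estimated events. The equalities in (5) and (6) determine $P_Ep$, and $\hat f=P_Ey-P_Ep$. Thus the continuous map $y\mapsto\hat f$ selects among finitely many affine maps with linear parts $P_E$. Lemma 1 gives the upper bound in 3).

Appendix B constructs a certificate $p^*$ for $f$ with $\|p^*\|_\infty\lesssim\rho/\Delta$. Comparing $y$ with $f+p^*$ gives the $N^{1/3}$ bound on $\hat f-f$. If the supports agree, then $P_Ep=P_Ep^*$, so $\hat f-f=P_E(\gamma e-p^*)$. This gives the $s^{1/3}$ bound.

To pass to $U$, we restate the argument of [1, Theorem 1]. Write $Df(t)=f(t+1)-f(t)$. Given $\hat f$, the slope $\beta(t)=\alpha x_1(t)$ can be any nondecreasing minorant of $D\hat f$ on $[1,N-1]$. The inputs are

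$$u_2=D\hat f-\beta,\qquad u_1=D\beta/\alpha,$$

with $u_1(N-1)=0$ at the optimum. Since $\alpha>1$, the penalty strictly decreases in each $\beta(t)$. Hence $\beta(t)=\min_{i\ge t}D\hat f(i)$. The same formulas applied to $f$ return $V$. Therefore $\|U-V\|_\infty\le4\|\hat f-f\|_\infty$.

Second, we construct the example. Let $f=\sum_{j=1}^sJ_{j\Delta}$. It has $s$ short pieces of length $\Delta$ and a last piece of length $L=N-s\Delta\le s\Delta$.

Let $\psi$ have slope one and mean zero on each piece, and put $\Psi(t)=\langle\psi,J_t\rangle$. At position $j$ of a piece of length $\ell$, we have $\Psi=j(\ell-j)/2$. The sums of $\Psi$ over the short pieces and over the last piece are

$$T_1=\frac{s(\Delta^3-\Delta)}{12}\ge\frac{2s\Delta^3}{27},\qquad T_2=\frac{L^3-L}{12}\ge2s\Delta^3.$$

Also, $T=T_1+T_2\le6s\Delta^3$.

Let $w_0$ linearly interpolate the value $\rho$ at the jumps and zero at $0$ and $N$. Its sum $W$ lies in $[\rho s\Delta,2\rho s\Delta]$. The corresponding vector $p_0$ in (4) is constant on each piece.

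Take $e=2\psi/\Delta$ on the short pieces and $e=0$ on the last one. Put $\kappa=2\gamma/\Delta$. We claim that

$$\hat f=f-p_0+\beta\psi,\qquad\beta=(W+\kappa T_1)/T. \tag{7}$$

This sequence has constant slope $\beta$ and jumps at the true times. Its jumps are positive for small $\rho$. Its residual has

$$w=w_0-(\beta-\kappa)\Psi\ \text{ on the short pieces},\qquad w=w_0-\beta\Psi\ \text{ on the last piece}.$$

The choice of $\beta$ makes $\sum_tw(t)=0$, so (6) holds. Since $\kappa\le\rho/(6\Delta^2)$,

$$0\le\beta-\kappa=(W-\kappa T_2)/T\le\rho/\Delta^2.$$

Hence $w\le\rho$, with equality at the jumps. At position $j$ of a short piece, $w_0\ge\rho j/\Delta$ and $\Psi\le j\Delta/2$, so $w\ge0$. On the last piece, $w$ is convex and ends at zero. Thus $w$ is first nonnegative and then nonpositive. It follows that $q(t)=-\sum_{i\le t}w(i)\le0$. This verifies (5) and proves (7).

The last jump is underestimated by

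$$\frac\rho L+\frac{\beta(L+\Delta)}2\ge\frac{3s^{1/3}\Delta}{2}\left(\frac\rho{6\Delta^2}+\frac\kappa{81}\right)=s^{1/3}\left(\frac\rho{4\Delta}+\frac\gamma{27}\right).$$

This proves 2).

By (7), the noise moves the estimate by $\kappa T_1\psi/T$, whose maximum norm is $\gtrsim\gamma s^{1/3}$. Scaling up $f$ makes this valid for any $\rho$. For $N\ge42$, take $\Delta=3$ and the largest $s$ with $3s+9s^{1/3}\le N$. The conditions of 2) hold and $s\ge N/6$, which gives the lower bound in 3). Q.E.D.

## APPENDIX A: PROOF OF THEOREM 1

Rescaling preserves admissibility, so take $\sigma=1$. Put

$$k=\lfloor s/2\rfloor,\qquad n=\Delta\lfloor N/(8k\Delta)\rfloor.$$

Then $n\ge4\Delta$ and $N/16\le kn\le N/8$. We may assume

$$\mathcal E\le kn/4\le N/32, \tag{8}$$

since otherwise $\mathcal E\ge N/64$ and the theorem holds.

Let $\mathcal P$ be the closure of the set of residuals over all data. Put $h(g)=\sup_{p\in\mathcal P}\langle p,g\rangle$. Say that $p\in\mathcal P$ *attains* $g$ if $\langle p,g\rangle=h(g)$. A vector that attains several sequences also attains their nonnegative combinations.

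*Limit of large events*

The first step adapts the low-noise limit of [10] to the separate inputs.

**Lemma 2:** For each $f\in\mathcal F(s,\Delta)$, there is a nonrandom decomposition $f=\sum_{t=0}^{N-1}g_t$ in which $g_0$ is affine and $g_t=M_t\bar u(t)$, $\bar u(t)\ge0$, for $t\ge1$. There is also a random vector $p(e)\in\mathcal P$ that attains every $g_t$ and satisfies $\mathbb E\|e-p(e)\|^2\le\mathcal E$.

*Proof.* Let $p_\nu(e)$ be the residual for the data $\nu f+e$. These maps are 1-Lipschitz, and $\mathbb E\|e-p_\nu(e)\|^2\le\mathcal E$. Thus $p_\nu(0)$ is bounded. Along a sequence $\nu\to\infty$, they converge pointwise to a map $p(e)$. Fatou's lemma gives the error bound.

Let $u_\nu(t)$ be optimal for the data $\nu f$. Apply the subgradient inequality between $u_\nu(t)$ and a fixed point in the domain of $\phi_t$, and sum over $t$. This gives

$$\sum_{t\ge0}\phi_t(u_\nu(t))\le O(1)+\langle p_\nu(0),\nu f-p_\nu(0)\rangle=O(\nu).$$

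A coercive closed convex function grows at least linearly. So, along a subsequence, $u_\nu(t)/\nu\to\bar u(t)\ge0$ for all $t\ge1$. Then $M_0u_\nu(0)/\nu$ converges to $g_0=f-\sum_{t\ge1}g_t$. For model (2), this limit is affine. If $Q_0\succ0$, then $u_\nu(0)=O(\sqrt\nu)$ and $g_0=0$.

Divide (3) by $\nu$, keeping the second data set fixed and arbitrary. The limit shows that $p(0)$ attains every $g_t$. Consequently $h(f)=\sum_th(g_t)$. The same argument for the sum of (3), with data $\nu f+e$, shows that $p(e)$ attains $f$. Each inequality $\langle p(e),g_t\rangle\le h(g_t)$ must therefore be an equality. Q.E.D.

In particular, $h(J_t)$ and $h(R_t)$ are finite for $\Delta\le t\le N-\Delta$.

*Consequences of irreversibility*

**Lemma 3:** In Lemma 2, suppose that $f$ has no events after $N/2$. The set $Z=\{t\ge1:g_t(t+1)>0\}$ has at most $\mathcal E$ elements.

Further, let $1\le t'<t''\le N/2$ be times outside $Z$ at which $f$ has no event. Suppose the events between them are one inflection at $\tau$, possibly preceded by one jump at $\theta$. Then $p(e)$ attains $R_\tau$, and it attains $J_\theta$ if the jump is present.

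*Proof.* The sequences $g_t$, $t\in Z$, start at different times and are linearly independent. The projection of $p(e)$ onto their span is nonrandom. Hence $\mathbb E\|e-p(e)\|^2\ge|Z|$.

Put $B=A-\mathrm{Id}\ge0$. For $t\ge1$, the second difference $g_t(i+1)-2g_t(i)+g_t(i-1)$ at $i\ge t+2$ equals

$$CB^2A^{i-t-2}\bar u(t)=\sum_{j\ge0}\binom{i-t-2}{j}CB^{j+2}\bar u(t)\ge0. \tag{9}$$

A second difference of $g_t$ can therefore be negative only at $i=t+1$, and only if $t\in Z$.

Suppose $CB^{j+2}\bar u(t)>0$ for some $1\le t\le N/2$ and $j\ge0$. By the Cayley–Hamilton theorem, we can take $j<K$. Then (9) is positive for $3N/4+1\le i\le N-1$. The second differences of $f$ and $g_0$ vanish there, so each such $i$ has $i-1\in Z$. This gives $|Z|\ge N/4-2$, contradicting (8).

Thus $g_t=a_tR_t+b_tJ_t$ for $0\le t\le N/2$, with $a_t,b_t\ge0$ when $t\ge1$. The sequence $\beta(t)=\sum_{0\le i<t}a_i$ is nondecreasing for $t\ge1$, and

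$$f(t+1)-f(t)=b_t+\beta(t).$$

Let $\beta^*(t)$ be the total size of the inflections of $f$ before $t$. If $f$ has no jump at $t$, then $\beta(t)=\beta^*(t)-b_t$. In particular, $\beta=\beta^*$ at $t'$ and $t''$, and $\beta(\tau)\le\beta^*(\tau)=\beta^*(t')$.

It follows that $\beta=\beta^*$ is constant on $[t',\tau]$. If the jump is present, $g_\theta$ is therefore a positive multiple of $J_\theta$.

Next consider $\sum_{i=\tau}^{t''-1}g_i$. Its increment at $t$ is $\beta^*(t)-\beta^*(\tau)$ for $\tau\le t<t''$, and $\beta^*(t'')-\beta^*(\tau)$ for $t\ge t''$. This sum is a positive multiple of $R_\tau$. Since $p(e)$ attains every $g_i$, both claims follow. Q.E.D.

*Two test trends*

Divide $(0,4kn]$ into $k$ windows, each made of four consecutive parts of length $n$. Call the first and fourth parts the margins. In a given window, write the second part as $I=(a,a+n]$.

Put $b(t)=\Delta\lceil t/\Delta\rceil$. Let $\theta\in I$ achieve the maximum in

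$$\delta=\max_{t\in I}\left[h(J_t)-\frac{h(R_{b(t)})-h(R_{b(t)+\Delta})}{\Delta}\right]. \tag{10}$$

Define $f'$ by placing, in each window, a unit jump at $\theta$ and a unit inflection at $b(\theta)+\Delta$. Define $f''$ by placing a unit inflection at $a+\Delta$ in each window. Both trends belong to $\mathcal F(s,\Delta)$ and have no events in the margins.

Let $p',p''$ be their vectors from Lemma 2, and let $Z',Z''$ be their sets from Lemma 3. Call a window *good* if neither margin is contained in $Z'$ and neither is contained in $Z''$. By (8), at most $2\mathcal E/n\le k/2$ windows are not good.

Fix a good window. Let $\eta$ be the sum, over its samples, of $\mathbb E(e-p')^2+\mathbb E(e-p'')^2$. Since $\mathbb Ee=0$, the Cauchy–Schwarz inequality gives

$$|\mathbb E[w(t)-w(\tilde t)]|\le\sqrt{|t-\tilde t|\,\eta} \tag{11}$$

for $t,\tilde t$ in the window and $w=w'$ or $w''$.

Write $b=b(\theta)$. By Lemma 3, $p'$ attains $J_\theta$ and $R_{b+\Delta}$. Also, $q'(b)\le h(R_b)$. Therefore

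$$\delta\le w'(\theta)-\frac{q'(b)-q'(b+\Delta)}\Delta=\frac1\Delta\sum_{t=b+1}^{b+\Delta}\big(w'(\theta)-w'(t)\big).$$

Taking expectations and using (11) gives $\delta\le\sqrt{2\Delta\eta}$.

Now sum the bracket in (10) over $I$. The inflection terms telescope. Since $p''$ attains $R_{a+\Delta}$,

$$\begin{aligned}\sum_{t\in I}h(J_t)&\le n\delta+h(R_{a+\Delta})-h(R_{a+n+\Delta})\\&\le n\delta+q''(a+\Delta)-q''(a+n+\Delta)\\&=n\delta+\sum_{t\in I}w''(t+\Delta).\end{aligned}$$

The slack $v(t)=h(J_t)-w''(t)$ is nonnegative. By (11), it satisfies

$$\sum_{t\in I}\mathbb Ev(t)\le(\sqrt2+1)\,n\sqrt{\Delta\eta}. \tag{12}$$

Take $\ell=\lfloor\sqrt{n\Delta}\rfloor\le n/2$. For $t,t+\ell\in I$,

$$\sum_{i=t+1}^{t+\ell}e(i)-h(J_t)+h(J_{t+\ell})=\sum_{i=t+1}^{t+\ell}\big(e(i)-p''(i)\big)-v(t)+v(t+\ell).$$

The left side is Gaussian with variance $\ell$, so its mean absolute value is at least $\sqrt{2\ell/\pi}$. There are at least $n/2$ such times $t$. Summing over them and using (12) gives

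$$n\sqrt{\ell/(2\pi)}\le\ell\sqrt{n\eta}+5n\sqrt{\Delta\eta}\le6n\sqrt{\Delta\eta}.$$

Thus $\eta\gtrsim\sqrt{n/\Delta}$. Summing over the good windows gives

$$2\mathcal E\gtrsim k\sqrt{n/\Delta}\gtrsim\sqrt{sN/\Delta}.$$

Q.E.D.

## APPENDIX B: PROOF OF THEOREM 2

Take $\sigma=1$. By the Lipschitz property, every certificate $p$ gives $\|\hat f-f\|\le\|e-p\|$. We construct a certificate close to $e$. This reduction is used in [10], [6], and certificates with a margin near the knots appear in [8].

By (4), any sequence $q$ that vanishes for $t\le0$ and $t\ge N-1$ defines a vector $p$ satisfying (6).

*Following the noise*

Let $d(t)$ be the distance from $t$ to the nearest event or endpoint $0,N$. Fix $L\ge1$ and put $\lambda(t)=\min(L,d(t))$.

Consider dyadic intervals $I\subset[1,N]$ of length $\ell\le L$ on which $d\ge3\ell$. Call the maximal ones *blocks*. They are disjoint and cover all but $O(s)$ samples. If $t$ is within $2\ell$ of a block of length $\ell$, then

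$$\ell\le\lambda(t)<10\ell. \tag{13}$$

The upper bound holds because the parent interval is longer than $L$ or contains a point with $d<6\ell$. By (13), these neighborhoods have bounded overlap. The number of blocks is at most

$$10\sum_{d(t)\ge1}\frac1{\lambda(t)}\lesssim\frac NL+s(1+\log L).$$

On a block $I=(c-\ell,c]$, project $e$ onto the convex set of vectors whose partial sums are at most $2\sqrt\ell$ in absolute value. Denote the projection by $z$ and the distance by $X$.

Kolmogorov's maximal inequality gives $\Pr(X>0)\le1/4$, so $(\mathbb EX)^2\le\mathbb EX^2/4$. Since $X$ is 1-Lipschitz in $e$, the Gaussian Poincaré inequality gives $\operatorname{Var}X\le1$. Hence $\mathbb EX^2\le4/3$.

A unit-norm affine vector on $I$ has entries at most $2/\sqrt\ell$ in absolute value. Summation by parts then shows that the least squares affine fit to $z$ has norm at most $12$. Subtract this fit from $z$ and extend by zero. The resulting vector is at mean square distance $O(1)$ from $e$ on $I$. Its sequences $w,q$ vanish outside $I$ and satisfy

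$$|w|\le14\sqrt\ell,\qquad |q|\le14\ell^{3/2}.$$

Fix a smooth $\chi\ge0$ that equals one on $[-1,0]$ and vanishes outside $(-2,1)$. Subtract $14\ell^{3/2}\chi((t-c)/\ell)$ from $q$. This makes $q\le0$. It changes $w$ by $O(\ell^{1/2})$ and $p$ by $O(\ell^{-1/2})$, and only within $2\ell$ of $I$.

Add these vectors over all blocks to obtain $p^\circ$. By (13), there is an absolute constant $c_1\ge1$ such that

$$q^\circ\le0,\qquad |w^\circ(t)|\le c_1\sqrt{\lambda(t)},\qquad\mathbb E\|e-p^\circ\|^2\lesssim N/L+s(1+\log L).$$

Both $q^\circ$ and $w^\circ$ vanish at the events.

Choose $L=(\rho/(2c_1))^2$. If this is below one, take $p^\circ=0$ instead. Since $\rho^2\le N/s$, in either case

$$w^\circ(t)\le\min\big(\rho/2,\,c_1\sqrt{d(t)}\big),\qquad\mathbb E\|e-p^\circ\|^2\lesssim N/\rho^2+s\log(N/s). \tag{14}$$

*Meeting the constraints at the events*

Put $m=\lfloor\Delta/3\rfloor$ and $\omega(j)=(\rho-\rho|j|/m-c_1\sqrt{|j|})_+$. For each jump at $\theta$, add the vector with

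$$w(t)=\omega(t-\theta)-\omega(t-\theta-m).$$

It has $w(\theta)=\rho$ and $q\le0$. Its $w$ is positive only for $|t-\theta|<m$.

For each inflection at $\tau$, add the vector with

$$q(t)=(\rho/\alpha)\big(1-|t-\tau|/(2m)\big)_+.$$

Its $w$ is at most $\rho/2$ and is positive only on $(\tau,\tau+2m]$.

Events are at least $3m$ apart. Each added pair $w,q$ therefore vanishes at the other events and at the endpoints. The positive parts of the added sequences $w$ have disjoint supports, and the tents in $q$ sum to at most $\rho/\alpha$. With (14), this verifies (5) and the required equalities. The total vector is a certificate.

The added vectors have bounded overlap. Each has squared norm $O(\rho^2/m+1+\log m)$, and $m\le N/s$. Consequently,

$$\mathbb E\|\hat f-f\|^2\lesssim N/\rho^2+s\rho^2/\Delta+s\log(N/s).$$

Substituting $\rho^2=\sqrt{N\Delta/s}$ proves the theorem. Q.E.D.

For any $f\in\mathcal F(s,\Delta)$ and $\rho>0$, the event vectors alone, with $c_1$ replaced by zero, form a certificate $p^*$. It satisfies $\|p^*\|_\infty\lesssim\rho/\Delta$, as used in Section IV.

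## APPENDIX C: PROOF OF LEMMA 1

The proof eliminates the shared slopes and then uses diagonal dominance, as in the classical argument for linear splines [3]. Let $\|y\|_\infty\le1$ and $g=P_Ey$.

Call the samples $1$, $N$, and $t+1$ for $R_t\in E$ *knots*. A *run* is a closed interval between consecutive knots. Each $J_t\in E$ cuts a run between $t$ and $t+1$. The range of $P_E$ consists of the sequences that are affine on every resulting piece, with a common slope within each run.

Give each knot weight $1/2$ in each run containing it. The normal equation for a knot value $v$ is then a sum of two contributions of the form $Gv+G'v'-r$, where $v'$ is the neighboring knot value. At the samples $1$ and $N$, one contribution is simply $(v-y)/2$. We show that every contribution satisfies

$$G>|G'|,\qquad |r|\lesssim(s+1)^{1/3}(G-|G'|). \tag{15}$$

For an uncut run of length $\ell$, comparison of trapezoidal sums with integrals gives $G\ge\ell/3$, $0\le G'\le\ell/6$, and $|r|\le\ell/2$. So (15) holds.

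For a cut run, let $\psi$ have slope one on each piece, vanish at both knots, and have mean zero on the inner pieces. Then $g$ equals $v+\beta\psi$ on the first piece and $v'+\beta\psi$ on the last. On an inner piece, it equals the mean of $y$ plus $\beta\psi$.

If $\psi=0$, the contribution is $(v-y)/2$. Otherwise put $T=\|\psi\|^2$ and $H=\|\psi\|_\infty$. On a piece where $\max|\psi|=H_j$, we have $\sum|\psi|\le4H_j^2$ and $\sum\psi^2\ge H_j^3/3$. There are at most $s+1$ pieces, so Hölder's inequality gives

$$\frac{H\|\psi\|_1}{T}\le12\,\frac{H\sum_jH_j^2}{\sum_jH_j^3}\le12(s+1)^{1/3}=:\Lambda.$$

Let $a,b$ be the total weights of the first and last pieces. Let $\mu_a,\mu_b$ be the sums of $|\psi|$ over them. If the first piece has $j+1$ samples, then $a=j+\frac12$, $\mu_a=j(j+1)/2$, and its sum of $\psi^2$ is $\frac23a\mu_a$. Hence

$$\mu_a\le\min(a^2/2,\,aH,\,H^2),\qquad T\ge\tfrac23(a\mu_a+b\mu_b),$$

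and the analogous bounds hold for $\mu_b$.

The normal equation for the slope is

$$T\beta=\langle y,\psi\rangle-\mu_av+\mu_bv'. \tag{16}$$

The contribution at the left knot is $av+\mu_a\beta-r_0$, where $|r_0|\le a$. Substituting (16) gives

$$G=a-\mu_a^2/T,\qquad G'=\mu_a\mu_b/T,\qquad |r|\le a(1+\Lambda).$$

If $b\ge a$, then $\mu_a\mu_b\le ab\mu_b/2$. If $b<a$, then

$$\mu_a\mu_b\le\frac{ab}2\mu_b+\Big(1-\frac ba\Big)\frac{b^2}2\mu_a\le\frac a2\Big(b\mu_b+\frac4{27}a\mu_a\Big).$$

In both cases $\mu_a^2+\mu_a\mu_b\le\frac{31}{36}aT$. Thus $G-G'\ge5a/36$, and (15) follows. The right knot is symmetric.

Apply (15) to the normal equation at a knot where $|v|$ is largest. This gives $\max|v|\lesssim(s+1)^{1/3}$. By (16), every cut run with $\psi\ne0$ has

$$|\beta|H\le\Lambda+6\max|v|.$$

The means on inner pieces are at most one in absolute value, and $g$ is affine on uncut runs. Therefore $\|g\|_\infty\lesssim(s+1)^{1/3}$. Q.E.D.
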